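# Continual Observation of Joins with Downward-Sensitivity Error under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Chen, Luo, Shi, and Yi [8] showed how to release the size of a join at every step of an unbounded stream under differential privacy (DP). Their error is a polynomial in the maximum attribute frequencies of the current database, which can far exceed the influence of any actual tuple. They left open whether the smaller errors known for static databases can be attained on a stream, and whether users can be protected rather than single tuples.

We answer both questions affirmatively. For any join, with self-joins, predicates, and sum aggregation allowed, we give a polynomial-time $\varepsilon$-DP mechanism whose error at time $t$ is $\tilde O(\mathrm{DS}_Q(\mathbf I^{(t)}))$. Here $\mathrm{DS}_Q$ is the largest contribution of one tuple, or one user, to the current answer. The mechanism needs no prior bound on the data or on the length of the stream. For constant $\varepsilon$, its error is down-neighborhood optimal up to polylogarithmic factors, even against mechanisms that answer only once.

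## 1 INTRODUCTION

In continual observation [6, 15], tuples arrive in a stream $\mathbf I=(e^{(1)},e^{(2)},\dots)$. At each time $t$ we must publish an estimate of $Q(\mathbf I^{(t)})$, the answer to a fixed query on the tuples seen so far, and the whole sequence of estimates must be differentially private. Joins are difficult in this model because one tuple can take part in arbitrarily many join results, and these results can appear long after the tuple itself.

The first solutions [18, 25] treated a few graph patterns under a promised degree bound. The state of the art for general joins is Theorem 5.5 of Dong et al. [8]. It needs no promise, protects single tuples, and has error $\tilde O(\mathrm{GS}_Q(\mathrm{mf}(\mathbf I^{(t)})))$. This quantity bounds the sensitivity of $Q$ over *all* databases whose maximum attribute frequencies are at most those of $\mathbf I^{(t)}$. For the $n$-line path join with all maximum frequencies equal to $k$, it is $k^{n-1}$. As in [8], $\tilde O$ suppresses polylogarithmic factors and the dependence on $\varepsilon$. We read its argument as at least 1.

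Static databases admit much smaller errors. Under tuple-DP one can calibrate to the residual sensitivity [12, 13]. Under user-DP, R2T [9] calibrates to the *downward sensitivity* $\mathrm{DS}_Q(\mathbf I)$, the largest decrease in $Q$ caused by deleting one user. Dong et al. [8] pose two open problems: to match the errors of [12, 13] on a stream (their Section 5.2), and to support user-DP (their Section 3.2).

| Error at time $t$ | This paper | [8] | [19] |
|---|---|---|---|
| Joins, tuple-DP | $\tilde O(\mathrm{DS}_Q(\mathbf I^{(t)}))$ | $\tilde O(\mathrm{GS}_Q(\mathrm{mf}(\mathbf I^{(t)})))$ | Not treated |
| Joins, user-DP | $\tilde O(\mathrm{DS}_Q(\mathbf I^{(t)}))$ | Not treated | Not treated |
| Triangles, edge-DP | $\tilde O$(most triangles on an edge) | $\tilde O$(maximum degree) | $\tilde O(\hat D)$ |
| Triangles, node-DP | $\tilde O$(most triangles at a node) | Not treated | $\tilde O(\hat D^2)$, with $\delta>0$ |

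*Table 1. Comparison with earlier mechanisms that are private on all streams. $\hat D$ is a degree bound supplied in advance.*

**Our contributions.** Our main result, Theorem 5.5, resolves both problems. It gives a pure $\varepsilon$-DP mechanism for unbounded streams whose error at time $t$ is, with constant probability,

$$\Big(\frac{\mathrm{DS}_t}{\varepsilon}+\frac{\mathrm{DS}^-_t}{\varepsilon^2}\Big)\cdot\mathrm{polylog}\Big(\frac{2t\,\mathrm{DS}^-_t}{\varepsilon}\Big).$$

Here $\mathrm{DS}_t=\mathrm{DS}_Q(\mathbf I^{(t)})$, and $\mathrm{DS}_t^-\le\max\{1,\mathrm{DS}_t\}$ is the downward sensitivity that remains after the best choice of $1/\varepsilon$ users is deleted. Under tuple-DP, $\mathrm{DS}_t$ is at most the residual sensitivity and at most $\mathrm{GS}_Q(\mathrm{mf}(\mathbf I^{(t)}))$. It can equal 1 when the latter is $\Omega(t^{n-1})$ (Example 3.2).

The improvement has two costs. The second term is quadratic in $1/\varepsilon$ and has more logarithmic factors than the bound of [8], although the two mechanisms can be combined to get the better bound on every instance (Section 6). Our mechanism also solves linear programs, so it is slower than theirs.

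**Technical highlight.** The usual approach is to clip the stream so that neighboring inputs remain close, and then add noise. We know of no such rule for the contributions of users to a general join. Instead we use greedy clipping, which is unstable, and let the mechanism halt at random.

The halting probability depends on *the noise that has been drawn*. It is chosen so that the unstable clipped values cancel from the likelihood of a transcript. Two factors remain. One is determined by the value of a linear program of low sensitivity. The other depends essentially on a recent part of the stream only. We control it by occasionally restarting the greedy rule from a dual solution of the same program.

**Paper organization.** Sections 2 and 3 cover earlier work and background. Section 4 develops the clipping rule and the linear program. Section 5 presents the mechanism and proves the main theorem. Sections 6 and 7 give extensions and the running time.

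## 2 RELATED WORK

For static joins, residual sensitivity [12, 13] and R2T [9] provide the benchmarks we aim to match. R2T builds on the linear-programming truncation of Kasiviswanathan et al. [20]. Fractional deletion of users, which we use in Section 4, appears in [3, 11].

Under continual observation, Dong, Luo, and Yi [10] obtain downward-sensitivity error for counts and sums in which every item belongs to one user. Our outer loop, which doubles a threshold and spends a summable sequence of budgets, follows [8, 10]. Andersson, Jain, and Sivakumar [2] count triangles with deletions, with error depending on a bound on triangle contributions, but privacy holds only among streams that obey their bounds. Pagh and Sejer [22] maintain sketches of two-way join sizes under concentrated DP.

The closest technique is that of Jain, Smith, and Wagaman [19]. They show that online versions of the degree projections of [3, 7] are stable while few nodes have high degree. They then halt by an online form of propose-test-release [14]. This gives $(\varepsilon,\delta)$-node-DP for graphs with a given degree bound. We share the outline of clipping greedily and then halting, but pure DP also requires us to control the runs in which the test fails to halt. Aden-Ali et al. [1] give a randomized $(\varepsilon,\delta)$-stable degree projection that can be adapted to streams, and they leave hypergraphs open. The results of a join form a weighted hypergraph on the users.

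Borgs et al. [4] extend any pure-DP mechanism from a subset of inputs to all inputs by taking an envelope of its densities. Our linear program is inspired by that envelope. Their construction needs the entire input, and purification of approximate DP [21] acts on a completed output, so neither directly gives an online mechanism. Our potential argument is in the style of competitive analysis [5], and reading an online strategy from a minimax solution is familiar from online learning [23]. The halting test is a variant of the sparse vector technique [16].

## 3 PRELIMINARIES

### 3.1 Notation

We consider queries

$$Q(\mathbf I)=\sum_{q\in R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n)}\psi_q ,$$

where a relation may occur several times and the weight $\psi_q\in\mathbb Z_{\ge0}$ depends only on the join result $q$. Counting is the case $\psi\equiv1$. A predicate sets the weight of rejected results to 0.

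At each time, one tuple or the dummy $\perp$ arrives. Every arrival counts as a separate tuple, and $\mathbf I^{(t)}$ consists of the first $t$ arrivals. A join result is *born* when the last of its tuples arrives. We write $\log$ for the base-2 logarithm.

### 3.2 Differential Privacy

Each tuple has a set of users, called its *owners*. The owner set $U_q$ of a join result $q$ is the union of the owner sets of its tuples. We assume $1\le|U_q|\le r$, where $r$ is determined by the query and the schema. Results without owners are public and can be added exactly.

For a set $S$ of users, $\mathbf I-S$ is the stream obtained by replacing every tuple that has an owner in $S$ with $\perp$. Two streams are *neighbors* if they are $\mathbf I$ and $\mathbf I-\{v\}$ for some user $v$. This covers the usual policies:

- **Tuple-DP** [8]: each arrival is its own owner, and $r=n$.
- **User-DP** [9]: a tuple is owned by the users it references through foreign keys.
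- **Node-DP**: an edge is owned by its endpoints, and $r$ is the number of nodes in the pattern.

**Definition 3.1.** A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(\mathbf I)\in Y]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in Y]$ for all neighbors $\mathbf I,\mathbf I'$, in either order, and all measurable sets $Y$ of output sequences.

Post-processing preserves $\varepsilon$-DP, and an adaptive composition of $\varepsilon_i$-DP mechanisms is $(\sum_i\varepsilon_i)$-DP [17].

### 3.3 Downward Sensitivity

Define

$$\mathrm{DS}_Q(\mathbf I^{(t)})=\max_v\big(Q(\mathbf I^{(t)})-Q(\mathbf I^{(t)}-\{v\})\big).$$

This is the largest total weight of join results owned by one user. It does not decrease with $t$, and it does not increase when users are deleted.

The downward sensitivity is at most the local sensitivity, and hence, under tuple-DP, at most the residual sensitivity. It is also at most $\mathrm{GS}_Q(\mathrm{mf}(\mathbf I^{(t)}))$, because deleting a tuple raises no frequency.

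**Example 3.2.** Take $Q=|R_1(A_1,A_2)\bowtie\cdots\bowtie R_n(A_n,A_{n+1})|$ under tuple-DP. Insert $k$ disjoint complete paths. Add to each relation $k$ tuples sharing their first value and $k$ tuples sharing their second value, using values that occur nowhere else. At time $t=3nk$ the answer is $k$ and every maximum frequency is $k$. The bound of [8] is $\tilde O(k^{n-1})$, whereas $\mathrm{DS}_Q=1$. □

### 3.4 Binary Mechanism

Let $T$ be a power of two. The $2T-1$ dyadic subintervals of $[1,T]$ form $L=\log T+1$ levels. Each prefix $[1,t]$ is a disjoint union of a set $\mathrm{Bin}(t)$ of at most $\log(2t)$ of them. The binary mechanism [6, 15], applied to differences of the query as in [18], releases the noisy weight born in each interval and adds these values over $\mathrm{Bin}(t)$.

**Lemma 3.3 ([6]).** *If $N_1,\dots,N_k$ are independent $\mathrm{Lap}(\sigma)$ variables and $0<\beta\le1/2$, then $|\sum_iN_i|\le\sqrt{8k}\,\sigma\ln(2/\beta)$ with probability at least $1-\beta$.*

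## 4 GREEDY CLIPPING AND A STABLE POTENTIAL

We first isolate the task that the binary mechanism needs. An *item* $q$ has a weight $\psi_q\ge0$ and an owner set $U_q$ with $1\le|U_q|\le r$. A *batch stream* $\mathbf J=(J_1,\dots,J_M)$ is a sequence of disjoint finite sets of items. At step $j$ we want to release $\psi(J_j)=\sum_{q\in J_j}\psi_q$.

Let $E_j=J_1\cup\dots\cup J_j$. Let $V_j$ be the set of owners of these items, and let $E_j(u)$ be the items of $E_j$ owned by $u$. Put

$$\deg_j(\mathbf J)=\max_u\sum_{q\in E_j(u)}\psi_q .$$

The stream $\mathbf J-S$ omits all items with an owner in $S$, and neighbors are defined as before. Throughout this section we fix a threshold $\tau>0$ and set $\Delta=(r+1)\tau$.

The two natural ways to enforce the threshold are both unstable.

**Example 4.1.** Let $\tau=1$, and let the items be unit-weight edges owned by their endpoints.

Suppose an edge is kept when neither endpoint has an earlier *kept* edge. On the path $v_0v_1,v_1v_2,\dots$, deleting $v_0$ reverses every later decision.

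Suppose instead, in the manner of [3, 8], that an edge is kept when neither endpoint has *any* earlier edge. On $vu_1,\dots,vu_k,u_1u_1',\dots,u_ku_k'$, deleting $v$ reverses the last $k$ decisions.

Both situations also arise under tuple-DP, for the join $\mathrm{Node}(A)\bowtie\mathrm{Edge}(A,B)\bowtie\mathrm{Node}(B)$. □

### 4.1 Greedy Clipping

We use the first rule, with extra bookkeeping that allows it to start from many different states.

A *local state* $a_u$ of a user $u\in V_j$ consists of a load $\omega_u\in[0,\tau]$ and marks $g_{u,q}\in[0,\psi_q]$ for $q\in E_j(u)$, such that

$$\omega_u=\tau\qquad\text{or}\qquad\sum_{q\in E_j(u)}g_{u,q}\le\omega_u. \tag{1}$$

A *state on $E_j$* is any collection $a=(a_u)_{u\in V_j}$ of local states. No consistency between users is required.

The greedy rule processes the items of a batch in any fixed order. A new user starts with load 0. For an item $q$, the rule does the following.

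1. It keeps the weight $m_q=\min\{\psi_q,\ \min_{u\in U_q}(\tau-\omega_u)\}$.
2. It adds $m_q$ to $\omega_u$ for each $u\in U_q$.
3. For each $u\in U_q$, it sets $g_{u,q}=\psi_q$ if now $\omega_u=\tau$, and $g_{u,q}=m_q$ otherwise.

These steps preserve (1).

We compare the greedy rule with fractional ways of deleting users. Let

$$P_j=\Big\{(b,z)\in[0,1]^{E_j}\times[0,1]^{V_j}:\ b_q+\sum_{u\in U_q}z_u\ge1\text{ for all }q\in E_j\Big\}.$$

Here $z_u$ is the deleted fraction of user $u$, and $b_q$ is the retained fraction of item $q$. Write $b(J)=\sum_{q\in J}\psi_qb_q$. For $s\le j$, a point of $P_j$ restricts to a point of $P_s$, and we leave this restriction implicit. For a state $a$ on $E_j$, define

$$\Phi_u(a_u;b,z)=\big((r+1)z_u-1\big)\omega_u+\sum_{q\in E_j(u)}g_{u,q}b_q,\qquad \Phi(a;b,z)=\sum_{u\in V_j}\Phi_u(a_u;b,z).$$

**Lemma 4.2.** *Start the greedy rule from any state $a$ on $E_s$. Suppose it keeps total weight $k_i$ from $J_i$ for $s<i\le j$, and ends in state $a^+$. Then for every $(b,z)\in P_j$,*

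$$\Phi(a^+;b,z)\ge\Phi(a;b,z)+\sum_{s<i\le j}|k_i-b(J_i)|.$$

*Proof.* Processing $q$ increases $\Phi$ by

$$m_q\Big((r+1)\sum_{u\in U_q}z_u-|U_q|(1-b_q)\Big)+\sum_{u\in U_q}(g_{u,q}-m_q)b_q .$$

Since $\sum_{u\in U_q}z_u\ge1-b_q$ and $|U_q|\le r$, the first term is at least $m_q(1-b_q)$.

Every summand in the second term is nonnegative. If $m_q<\psi_q$, some owner has reached load $\tau$ and has mark $\psi_q$. So the second term is at least $(\psi_q-m_q)b_q$.

Finally, $m_q(1-b_q)+(\psi_q-m_q)b_q\ge|m_q-\psi_qb_q|$, because $m_q-\psi_qb_q$ is the difference of the two nonnegative terms on the left. Sum over the items and apply the triangle inequality within each batch. □

### 4.2 A Program of Low Sensitivity

The *cost* of $(b,z)\in P_j$ is

$$C_j(b,z)=\tau\|z\|_1+\max_a\Phi(a;b,z)=\sum_{u\in V_j}c_u,\qquad c_u=\tau z_u+\max_{a_u}\Phi_u(a_u;b,z).$$

The all-zero local state shows that $c_u\ge0$. Given $\lambda\in(0,1)$ and real numbers $y_1,\dots,y_j$, which will later be the noisy answers, let

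$$F_j(b,z)=C_j(b,z)+\lambda\sum_{i\le j}|y_i-b(J_i)|,\qquad \Lambda_j=\min_{(b,z)\in P_j}F_j(b,z),\qquad\Lambda_0=0.$$

Thus $\Lambda_j$ is small when deleting a few users yields a stream that respects the threshold and fits the answers.

**Lemma 4.3.** *Let $\mathbf J'=\mathbf J-\{v\}$, and use primes for the quantities defined from $\mathbf J'$ and the same $y$.*

1. *Every $(b',z')\in P'_j$ extends to some $(b,z)\in P_j$ with $b(J_i)=b'(J_i')$ for all $i\le j$ and $C_j(b,z)\le C'_j(b',z')+\Delta$.*
2. *$|\Lambda_j-\Lambda_j'|\le\Delta$.*
3. *If $\deg_j(\mathbf J-S)\le\tau$, then some point of $P_j$ has cost at most $\Delta|S|$.*

*Proof.* For parts 1 and 2 we may assume $v\in V_j$.

*Part 1.* Set $z_v=1$, set $b_q=0$ for $q\in E_j(v)$, and set $z_u=0$ for all other users in $V_j\setminus V'_j$. This point is feasible. We have $c_v=\tau+r\tau=\Delta$, and the other added users have $c_u=0$. For $u\in V'_j$, dropping the marks on items of $v$ turns a local state for $\mathbf J$ into one for $\mathbf J'$ with the same value of $\Phi_u$. Hence $c_u\le c'_u$.

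*Part 2.* Part 1 gives $\Lambda_j\le\Lambda'_j+\Delta$. Conversely, restrict a minimizer $(b,z)$ of $F_j$ to a point of $P'_j$. A local state for $\mathbf J'$ can be padded with zero marks, so $c'_u\le c_u$ for $u\in V'_j$. The cost therefore falls by at least $c_v$. The local state with $\omega_v=\tau$ and $g_{v,q}=\psi_q$ shows that $c_v\ge b(E_j(v))-\tau$. The other term of $F_j$ rises by at most $\lambda\, b(E_j(v))$. Hence $\Lambda_j'\le\Lambda_j+\tau$.

*Part 3.* For $\mathbf J-S$, both alternatives in (1) imply $\sum_qg_{u,q}\le\omega_u$. So $(b,z)=(\mathbf 1,\mathbf 0)$ has cost 0 for that stream. Apply part 1 once for each user in $S$. □

We next show that the maximum over states can be replaced by a single distribution over states, without lowering the value of the program.

**Lemma 4.4.** *For every $s$ and $y_1,\dots,y_s$, there is a distribution $\pi$ over at most $|V_s|+1$ states on $E_s$ such that, for all $(b,z)\in P_s$,*

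$$\tau\|z\|_1+\mathbb E_{a\sim\pi}\,\Phi(a;b,z)+\lambda\sum_{i\le s}|y_i-b(J_i)|\ \ge\ \Lambda_s. \tag{2}$$

*Proof.* Since $\Phi$ is linear in $a$, the maximum in $C_s$ is unchanged if each $a_u$ ranges over the convex hull of the local states. The expression defining $\Lambda_s$ is then continuous, affine in $a$, and convex in $(b,z)$, and both domains are compact and convex. By the minimax theorem [24], some point $\bar a$ of the product of the hulls satisfies (2) with $\Phi(\bar a;b,z)$ in place of the expectation.

By (1), the local states of $u$ form a union of two polytopes. Hence $\bar a_u=p_ua_u^1+(1-p_u)a_u^0$ for two local states $a_u^1,a_u^0$ and some $p_u\in[0,1]$. Draw one uniform $\xi\in[0,1)$. Give each user $u$ the local state $a_u^1$ if $\xi<p_u$, and $a_u^0$ otherwise. The resulting state has mean $\bar a$ and takes at most $|V_s|+1$ values. □

We call $\pi$ a *plan for step $s$*. Plans are computed by a fixed deterministic procedure (Section 7). The plan for step 0 is the empty state.

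## 5 DYNAMIC HALTING MECHANISM

### 5.1 A Private Halting Mechanism

Given $M$, $\tau$, $\varepsilon\in(0,1]$, and $\beta\in(0,1/2)$, set

$$\eta=\frac\varepsilon{10},\quad\gamma=\frac\eta\Delta,\quad w=\frac\beta{2M},\quad K=\frac1\gamma\ln\frac2{\eta w\beta},\quad\lambda=\frac\Delta{25K},\quad\sigma=\frac1{\gamma\lambda}=\frac{250K}\varepsilon. \tag{3}$$

We have not optimized the constants. These choices give

$$K\ge10\Delta/\varepsilon,\qquad\lambda\le1/250,\qquad2e^{-\gamma K}\le\eta w .$$

> **Algorithm 1: HaltDP.**
> **Input:** $\mathbf J=(J_1,\dots,J_M)$, $\tau$, $\varepsilon$, $\beta$.
>
> Draw $\zeta$ uniformly from $(0,1)$. Set $Z_0=1$, $\kappa_0=0$, and $s=0$. Let $\pi$ be the plan for step 0.
>
> For $j=1,\dots,M$:
> 1. Advance every state of $\pi$ over $J_j$ by the greedy rule. Let $\mu_j$ be the $\pi$-average of the weight kept from $J_j$.
> 2. Draw $y_j=\mu_j+\mathrm{Lap}(\sigma)$.
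> 3. Set $\kappa_j=\Lambda_j-\lambda\sum_{i\le j}|y_i-\mu_i|$ and $Z_j=Z_{j-1}+we^{\gamma\kappa_j}$.
> 4. If $Z_j>1/\zeta$, output HALT and stop, without revealing $y_j$. Otherwise output $y_j$.
> 5. If $\kappa_j\ge\kappa_s+K$, set $s=j$ and replace $\pi$ with a plan for step $j$.

We call $\kappa_j$ the *score*. The successive values of $s$, including 0, are the *checkpoints*. With high probability the plan is never replaced. Step 5 is there to keep the unlikely transcripts private.

For the analysis, fix an arbitrary $y\in\mathbb R^M$ and run the loop with these values, skipping step 4. This defines $\mu_j$, $\kappa_j$, $Z_j$, and the checkpoints as functions of $\mathbf J$ and $y$. Note that $\mu_j$ depends on $y$ only through $y_1,\dots,y_{j-1}$. Let $\hat\kappa_j$ be the score at the last checkpoint that is at most $j$.

Our first lemma says that, since the last checkpoint, the means have stayed close to every near-optimal point of the program, unless the score has grown.

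**Lemma 5.1.** *Let $s$ be the last checkpoint before $j$. For every $(b,z)\in P_j$,*

$$(1-\lambda)\sum_{s<i\le j}|\mu_i-b(J_i)|\le\big(F_j(b,z)-\Lambda_j\big)+(\kappa_j-\kappa_s).$$

*Consequently, $\hat\kappa_j\le\kappa_j<\hat\kappa_j+K$ for all $j$.*

*Proof.* Let $X=\sum_{s<i\le j}|\mu_i-b(J_i)|$, and let $\pi$ be the plan for step $s$. The maximum in $C_j$ is at least the average over the advanced states of $\pi$. Lemma 4.2 and Jensen's inequality therefore give

$$C_j(b,z)\ge\tau\|z\|_1+\mathbb E_{a\sim\pi}\,\Phi(a;b,z)+X.$$

By (2) and then the triangle inequality,

$$F_j(b,z)\ge\Lambda_s+X+\lambda\sum_{s<i\le j}|y_i-b(J_i)|\ge\Lambda_s+\lambda\sum_{s<i\le j}|y_i-\mu_i|+(1-\lambda)X .$$

The first two terms on the right add up to $\Lambda_j-\kappa_j+\kappa_s$, which proves the inequality.

Taking a minimizer of $F_j$ shows that $\kappa_j\ge\kappa_s$. The last claim now follows from step 5. □

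The score need not have low sensitivity. However, its increments do, as long as they are small.

**Lemma 5.2.** *Run the loop on neighbors $\mathbf J,\mathbf J'$ with the same $y$. For $0\le i<j\le M$, put*

$$x=\kappa_j-\kappa_i,\qquad x'=\kappa'_j-\kappa'_i,\qquad d=\sum_{i<l\le j}|\mu_l-\mu'_l|.$$

*If $\min\{x,x'\}\le K$, then $\lambda d\le\Delta$ and $|x-x'|\le3\Delta$.*

*Proof.* The statement is symmetric, so let $\mathbf J'=\mathbf J-\{v\}$. Lemma 4.3(2) and the definition of the score give

$$|x-x'|\le2\Delta+\lambda d. \tag{4}$$

Let $W=\hat\kappa_j-\hat\kappa_i$ and $W'=\hat\kappa'_j-\hat\kappa'_i$. By Lemma 5.1, $W\le x+K$ and $W'\le x'+K$. The sequence $\hat\kappa$ rises by at least $K$ at each checkpoint and is otherwise constant, and the same holds for $\hat\kappa'$. Cut $\{i+1,\dots,j\}$ after every checkpoint of either run. This produces $N\le1+(W+W')/K$ pieces.

Consider a piece $A$ with last element $p$. In each run, the last checkpoint before $p$ precedes all of $A$. Let $(b',z')$ minimize $F'_p$, and extend it to $(b,z)$ by Lemma 4.3(1). Then $F_p(b,z)\le\Lambda'_p+\Delta\le\Lambda_p+2\Delta$, and $b(J_l)=b'(J'_l)$ for all $l\le p$. Apply Lemma 5.1 to both runs and add:

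$$\begin{aligned}(1-\lambda)\sum_{l\in A}|\mu_l-\mu'_l|&\le2\Delta+(\kappa_p-\hat\kappa_{p-1})+(\kappa'_p-\hat\kappa'_{p-1})\\&\le3K+(\hat\kappa_p-\hat\kappa_{p-1})+(\hat\kappa'_p-\hat\kappa'_{p-1}).\end{aligned}$$

The second line uses $2\Delta\le K$, $\kappa_p<\hat\kappa_p+K$, and $\kappa'_p<\hat\kappa'_p+K$. Summing over the pieces,

$$(1-\lambda)d\le3KN+W+W'\le3K+4(W+W')\le11K+4(x+x').$$

By the hypothesis and (4), $x+x'=2\min\{x,x'\}+|x-x'|\le3K+\lambda d$. Hence $(1-5\lambda)d\le23K$. Since $\lambda\le1/250$, we get $d\le25K$, that is, $\lambda d\le\Delta$. Substituting this into (4) finishes the proof. □

**Theorem 5.3.** *HaltDP is $\varepsilon$-DP on all batch streams.*

*Proof.* Fix neighbors $\mathbf J,\mathbf J'$ in either order. Put $w_0=1$ and $w_i=w$ for $i\ge1$, so that $\sum_{i=0}^Mw_i\le2$. Define

$$B_j=Z_je^{-\gamma\kappa_j}=\sum_{i=0}^jw_ie^{-\gamma(\kappa_j-\kappa_i)}\ \ge\ w .$$

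*Step 1: $B_j$ is stable.* By Lemma 5.2, each term with $\kappa_j-\kappa_i\le K$ is at most $e^{3\gamma\Delta}=e^{3\eta}$ times the corresponding term of $B'_j$. The remaining terms add up to at most $2e^{-\gamma K}\le\eta w\le\eta B'_j$. So, for every $y$,

$$B_j\le(e^{3\eta}+\eta)B'_j\le e^{4\eta}B_j'. \tag{5}$$

*Step 2: transcripts without HALT.* The sequence $Z_j$ is increasing and $\zeta$ is uniform. Given $y$, the mechanism therefore passes its first $j$ tests with probability $1/Z_j$. Since $1/\sigma=\gamma\lambda$, the density of outputting $y_1,\dots,y_j$ in the first $j$ steps is

$$f_j=\frac{\exp\big(-\gamma\lambda\sum_{i\le j}|y_i-\mu_i|\big)}{(2\sigma)^j\,Z_j}=\frac{e^{-\gamma(\Lambda_j-\kappa_j)}}{(2\sigma)^j\,Z_j}=\frac{e^{-\gamma\Lambda_j}}{(2\sigma)^j\,B_j}. \tag{6}$$

This is the cancellation described in the introduction. Lemma 4.3(2) and (5) give $f_j\le e^{5\eta}f_j'$. Taking $j=M$ covers all transcripts without HALT.

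*Step 3: transcripts that end in HALT.* Given $y$, the mechanism halts at step $j$ with probability

$$\frac1{Z_{j-1}}-\frac1{Z_j}=\frac1{Z_{j-1}}\cdot\frac w{B_j}.$$

So the transcript $(y_1,\dots,y_{j-1},\mathrm{HALT})$ has density $f_{j-1}H_j$, where $f_0=1$ and

$$H_j=\int\frac{e^{-|y_j-\mu_j|/\sigma}}{2\sigma}\cdot\frac w{B_j}\,dy_j .$$

The prefix $y_1,\dots,y_{j-1}$ determines $\mu_j$ and $\mu'_j$. There are two cases.

- Suppose $\lambda|\mu_j-\mu_j'|\le\Delta$. Then the two Laplace densities are within a factor $e^{\eta}$ of each other. Together with (5), with the streams exchanged, this gives $H_j\le e^{5\eta}H'_j$.
- Suppose $\lambda|\mu_j-\mu_j'|>\Delta$. Then for every $y_j$ and every $i<j$, the contrapositive of Lemma 5.2 shows that both $\kappa_j-\kappa_i$ and $\kappa'_j-\kappa'_i$ exceed $K$. Hence $B_j,B'_j\in[w,(1+\eta)w]$, and so $H_j,H'_j\in[e^{-\eta},1]$.

In both cases $f_{j-1}H_j\le e^{10\eta}f'_{j-1}H'_j$, and $10\eta=\varepsilon$. □

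The noise variables $y_j-\mu_j$ are independent $\mathrm{Lap}(\sigma)$ variables, which we may regard as drawn in advance. It remains to bound the halting time and the bias.

**Lemma 5.4.** *With probability at least $1-2\beta$, the following hold for all $j$.*

1. *If $\deg_j(\mathbf J-S)\le\tau$ for some set $S$ of at most $1/\varepsilon$ users, then HaltDP does not halt in its first $j$ steps.*
2. *If HaltDP does not halt in its first $j$ steps, then $\sum_{i\le j}|\psi(J_i)-\mu_i|\le K\big(2+\deg_j(\mathbf J)/\tau\big)$.*

*Proof.* We prove both statements for every $y$, on the event $\beta\le\zeta\le1-\beta$. If 0 is the only checkpoint before step $i$, then Lemma 4.2 applied to the empty state gives

$$\tau\|z\|_1+\sum_{l\le i}|\mu_l-b(J_l)|\le C_i(b,z)\qquad\text{for all }(b,z)\in P_i. \tag{7}$$

*Part 1.* We show by induction that no $i\in[1,j]$ is a checkpoint. By Lemma 4.3(3), some $(b,z)\in P_i$ has cost at most $\Delta/\varepsilon$. By the triangle inequality and (7),

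$$\kappa_i\le C_i(b,z)+\lambda\sum_{l\le i}|\mu_l-b(J_l)|\le2\Delta/\varepsilon<K,$$

which completes the induction. It also shows that $\gamma\kappa_i\le1/5$. Therefore $Z_j\le1+Mwe^{1/5}\le1+\beta\le1/\zeta$.

*Part 2.* For $1\le i\le j$ we have $we^{\gamma\kappa_i}\le Z_j\le1/\beta$, so $\kappa_i<K$ by (3). Thus (7) holds at step $j$. Let $(b,z)$ minimize $F_j$, and put $X=\sum_{i\le j}|\mu_i-b(J_i)|$. Then

$$K>\kappa_j\ge C_j(b,z)-\lambda X\ge\tau\|z\|_1+(1-\lambda)X .$$

Hence $\|z\|_1\le K/\tau$ and $X\le2K$. The constraints of $P_j$ give

$$\sum_{i\le j}|\psi(J_i)-b(J_i)|=\sum_{q\in E_j}\psi_q(1-b_q)\le\deg_j(\mathbf J)\,\|z\|_1 .$$

Adding the two bounds proves the claim. □

### 5.2 Adaptive Thresholds on an Unbounded Stream

For a horizon $T$, list the dyadic intervals of $[1,T]$ by right endpoint, breaking ties by length. Give each interval a batch containing a separate copy of every join result born in it. Call this batch stream $\mathbf J_T(\mathbf I)$.

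Deleting users removes exactly their join results and changes no other birth time. Thus

$$\mathbf J_T(\mathbf I-S)=\mathbf J_T(\mathbf I)-S. \tag{8}$$

Let $j(t)$ be the number of intervals that end by time $t\le T$. The first $j(t)$ batches are determined by $\mathbf I^{(t)}$ and its arrival times. They contain at most $L=\log T+1$ copies of each join result, so

$$\deg_{j(t)}\big(\mathbf J_T(\mathbf I)-S\big)\le L\cdot\mathrm{DS}_Q(\mathbf I^{(t)}-S). \tag{9}$$

The final mechanism maintains a horizon $T$ and a guess $D$ for the sensitivity, and works in rounds. Round $m$ is a fresh run of HaltDP on $\mathbf J_T(\mathbf I)$, starting from the first batch, with parameters

$$M=2T-1,\qquad\tau=LD,\qquad\varepsilon_m=\frac{\varepsilon\theta}{(m+1)^{1+\theta}},\qquad\beta_m=\frac\beta{3(m+1)^2}.$$

> **Algorithm 2: DynamicHaltDP.**
> **Input:** $\mathbf I$, $\varepsilon$, $\beta$, $\theta$.
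>
> Set $D=1$ and $T=2$, and start round 1.
>
> For $t=1,2,\dots$:
> 1. If $t>T$, replace $T$ with $T^2$ and start the next round.
> 2. Feed the current round those of the first $j(t)$ batches that it has not yet seen. If it halts, double $D$, start the next round, and repeat this step.
> 3. Output $\widetilde Q(\mathbf I^{(t)})$, the sum of the current round's answers for the intervals in $\mathrm{Bin}(t)$.

To state the guarantee, write

$$\mathrm{DS}_t=\mathrm{DS}_Q(\mathbf I^{(t)}),\qquad\mathrm{DS}^-_t=\max\Big\{1,\ \min_{|S|\le1/\varepsilon}\mathrm{DS}_Q(\mathbf I^{(t)}-S)\Big\}.$$

**Theorem 5.5.** *For all $\varepsilon,\theta\in(0,1]$ and $\beta\in(0,1)$, DynamicHaltDP is $\varepsilon$-DP. For every stream $\mathbf I$ and every time $t$, with probability at least $1-\beta$,*

$$\big|\widetilde Q(\mathbf I^{(t)})-Q(\mathbf I^{(t)})\big|=O\left(\frac r{\bar\varepsilon}\,\log(2t)\,\log\frac{2t}{\bar\varepsilon\beta}\cdot\Big(\mathrm{DS}_t+\frac{\mathrm{DS}^-_t}{\bar\varepsilon}\sqrt{\log(2t)}\,\log\frac h\beta\Big)\right),$$

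*where $h=\log(2\,\mathrm{DS}^-_t)+\log\log(4t)$ and $\bar\varepsilon=\varepsilon\theta/h^{1+\theta}$. The hidden constant is absolute.*

*Proof.* Once $D\ge\mathrm{DS}_t$, Lemma 5.4(1) and (9) show that round $m$ halts by time $t$ with conditional probability at most $2\beta_m\le1/6$. So step 2 terminates almost surely.

*Privacy.* Each round continues until it halts or exhausts its horizon, and its parameters are determined by the transcripts of earlier rounds. By (8) and Theorem 5.3, round $m$ is $\varepsilon_m$-DP. Moreover,

$$\sum_{m\ge1}\varepsilon_m\le\varepsilon\theta\int_1^\infty x^{-1-\theta}\,dx=\varepsilon .$$

Composition gives the $\varepsilon$-DP inequality for all events that involve finitely many rounds. The monotone class theorem extends it to all events. The output at time $t$ is read from the first round that answers every interval ending by $t$, so it is a post-processing of the transcripts.

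*Utility.* Fix $t$. Conditioned on the earlier rounds, round $m$ has both of the following properties with probability at least $1-3\beta_m$:

- the conclusions of Lemma 5.4 hold;
- if its horizon is at least $t$, its noise variables for $\mathrm{Bin}(t)$ sum to at most $\sqrt{8\log(2t)}\,\sigma\ln(2/\beta_m)$ in absolute value (Lemma 3.3).

Since $\sum_m3\beta_m\le\beta$, we may assume that every round has both properties.

Because $\varepsilon_m\le\varepsilon$, Lemma 5.4(1) and (9) show that no round with $D\ge\mathrm{DS}_t^-$ halts by time $t$. The round $m$ that answers at time $t$ therefore has $D\le2\,\mathrm{DS}_t^-$. Its horizon satisfies $T\le\max\{2,t^2\}$ and has been squared at most $1+\log\log(4t)$ times. Hence $m\le h+2$, $\varepsilon_m=\Omega(\bar\varepsilon)$, and $L=O(\log(2t))$. By (3), this round has

$$K=\frac{10(r+1)LD}{\varepsilon_m}\ln\frac{40M}{\varepsilon_m\beta_m^2}=O\Big(\frac{rD}{\bar\varepsilon}\log(2t)\log\frac{2t}{\bar\varepsilon\beta}\Big).$$

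The true weights of the batches in $\mathrm{Bin}(t)$ add up to $Q(\mathbf I^{(t)})$. By Lemma 5.4(2) and (9), the bias is at most $K(2+\mathrm{DS}_t/D)$. Since $\sigma=250K/\varepsilon_m$, the noise is

$$O\Big(\frac K{\bar\varepsilon}\sqrt{\log(2t)}\,\log\frac h\beta\Big).$$

Substituting the bounds on $K$ and $D$ gives the theorem. □

**Optimality.** The following standard argument (see [9]) applies even to a mechanism that answers only at time $t$. Let $v$ attain $\mathrm{DS}_t$. The open intervals of radius $\mathrm{DS}_t/2$ around $Q(\mathbf I^{(t)})$ and $Q(\mathbf I^{(t)}-\{v\})$ are disjoint. Suppose an $\varepsilon$-DP mechanism landed in the correct interval with probability above $e^\varepsilon/(1+e^\varepsilon)$ on both inputs. Then the two intervals would have total probability above 1 on $\mathbf I^{(t)}$.

So on one of these two inputs, every $\varepsilon$-DP mechanism errs by at least $\mathrm{DS}_t/2$ with probability at least $1/(1+e^\varepsilon)>1/4$. Theorem 5.5 gives error $\tilde O(\mathrm{DS}_t)$ on both. For constant $\varepsilon$, our mechanism is thus down-neighborhood optimal up to polylogarithmic factors, for every join, every stream, and every time at which the answer is nonzero.

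For a fixed threshold, the noise scale of HaltDP exceeds $\tau/\varepsilon$, which would suffice under a promise, by a factor $O(r\varepsilon^{-1}\log(M/(\varepsilon\beta)))$. We do not know whether this factor is necessary.

## 6 EXTENSIONS

**Group-by and signed weights.** Suppose each join result belongs to one of $G$ publicly known groups. Split every batch into $G$ batches, one per group. This multiplies $M$ by $G$ and leaves the degrees in (9) unchanged. Theorem 5.5 then holds for each group, with total budget $\varepsilon$, with $\log(2Gt/(\bar\varepsilon\beta))$ in place of $\log(2t/(\bar\varepsilon\beta))$, and with the sensitivities of the ungrouped query. Signed weights are handled by running the mechanism separately on the positive and negative parts.

**Combining with frequency-based clipping.** Both our mechanism and that of [8] output a value $\widetilde Q_i=X_i+N_i$, where $X_i\le Q(\mathbf I^{(t)})$ is a clipped answer. In both, $N_i$ is a sum of Laplace variables whose scales are determined by privately released thresholds. So each has a public bound $\alpha_i$ such that $|N_i|\le\alpha_i$ with high probability.

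Under tuple-DP, run both with budget $\varepsilon/2$ and, as in R2T [9], output $\max_i(\widetilde Q_i-\alpha_i)$. When both noise bounds hold, this value is at most $Q(\mathbf I^{(t)})$ and at least $X_i-2\alpha_i$ for each $i$. Its error is therefore within a constant factor of the smaller of the two bias-plus-noise bounds.

## 7 IMPLEMENTATION

The only nontrivial computations are those of $\Lambda_j$ and of a plan. The convex hull of the local states of $u$ consists of the points with load $\tau p_u+\omega_u^0$ and marks $g^1_{u,q}+g^0_{u,q}$, where

$$0\le p_u\le1,\quad0\le g^1_{u,q}\le p_u\psi_q,\quad0\le g^0_{u,q}\le(1-p_u)\psi_q,\quad\sum_qg^0_{u,q}\le\omega_u^0\le(1-p_u)\tau .$$

Write $\lambda|y_i-b(J_i)|=\max_{|\nu_i|\le\lambda}\nu_i(y_i-b(J_i))$. Exchange the minimum and the maximum as in Lemma 4.4, and replace the inner minimum over $P_j$ with its dual. The result is one linear program with $O(r|E_j|+j)$ variables and constraints. Its value is $\Lambda_j$, and an optimal solution supplies the numbers $p_u$ and the local states needed for a plan.

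**Computational complexity.** We use the customary model with exact real arithmetic, exponentials and logarithms, and exact sampling. The constraint matrix above has integer entries formed from $r$, $\tau$, and the weights. The reals $y_i$ and $\lambda$ occur only in the objective and the right-hand side. Tardos's algorithm [26] solves such a program with a number of arithmetic operations polynomial in the encoding length of the matrix.

Up to time $t$, a round solves fewer than $2t$ programs, each involving $O(t^n\log(2t))$ items. By the first paragraph of the proof of Theorem 5.5, the expected number of rounds is $O(\log(2+\mathrm{DS}_t)+\log\log(4t))$. For a fixed query, the expected total time is therefore polynomial in $t$ and the bit length of the weights. We have not evaluated the mechanism experimentally. Matching the constant amortized overhead of [8] remains open.
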